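# A multifractal phase in Rosenzweig–Porter ensembles with broad and correlated hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Rosenzweig–Porter (RP) matrices with hopping $\sqrt{b_ib_j}\,L_{ij}$, where the $L_{ij}$ are i.i.d., symmetric and possibly heavy-tailed, and the $b_i$ are i.i.d. site weights. The on-site energies have a bounded density, bounded below near the energies considered, and the hopping is weak in comparison. Our main theorem assumes that the level width generated by $L$ is a power of $N$ above the level spacing, a first-moment bound on the largest entries of $L$, and a convex large-deviation principle for the weights. It locates the localization transition driven by the weights. On the extended side it gives the increasing branch of the singularity spectrum, and every dimension $D_q$ with $q>0$, for all but a vanishing fraction of the eigenvectors. This yields a non-ergodic extended phase that is genuinely multifractal: arbitrarily weak log-normal weights make the fractal phases of the Lévy and log-normal RP ensembles multifractal. Without weights, and for any symmetric law of the weak hopping, we prove that $D_q$ is independent of $q\ge1/2$ whenever the width has a well-defined exponent.

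## I. Introduction

A non-ergodic extended (NEE) state occupies a diverging number of basis states but a vanishing fraction of them. In disordered many-body systems such states are believed to be multifractal, meaning that different moments of the wave-function are controlled by different sets of sites. The Gaussian RP model has an NEE phase [1], but its eigenvectors have a single dimension for all $q\ge1/2$.

This shortcoming motivated RP ensembles with broadly distributed hopping [2–5]. Biroli and Tarzia [4] obtained the phase diagram of the Lévy ensemble from a self-consistent extreme-value argument, and predicted $D_\infty<D_1$. They also proposed extending the argument to correlated and site-dependent amplitudes, which is the situation in many-body problems. Kutlin and Khaymovich [6] later argued, within the diagonal cavity approximation, that independent hopping and regular on-site disorder never give a multifractal phase. What must then be added to an RP ensemble to make it multifractal?

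The rigorous results on the NEE phase that we know of concern Gaussian perturbations, or Wigner perturbations with all moments [7–10]. The Gaussian singularity spectrum is proved in [10] and is piecewise linear. Delocalization for Lévy matrices without diagonal disorder is treated in [11,12]. Truong and Ossipov [13] computed averaged eigenvector moments of GUE matrices with site weights by supersymmetry. Multifractality has also been reported, non-rigorously, in weighted sparse graphs [14,15], where [15] finds $D_1=1$.

In this paper we show that correlations along the rows suffice. Under the assumptions summarized in the abstract, we compute the singularity spectrum of individual typical eigenvectors for hopping $\sqrt{b_ib_j}L_{ij}$ (Theorem 1). A wide class of concave spectra can be prescribed (Corollary 2). For independent weak hopping with an arbitrary symmetric law, we prove a rigorous form of both the extreme-value rule of [4] and the obstruction of [6] (Theorem 3 and Corollary 4).

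Section II defines the model and Sec. III states the results. Section IV bounds the resolvent for independent entries. Section V derives the multifractal spectrum, and Sec. VI concludes. The appendices contain two probabilistic lemmas and the calculations for specific ensembles.

## II. The model

Let $H$ be the real symmetric $N\times N$ matrix with
$$H_{ii}=\epsilon_i,\qquad H_{ij}=\sqrt{b_ib_j}\,L_{ij}\quad(i<j).\tag{1}$$
The families $(\epsilon_i)$, $(b_i)$ and $(L_{ij})$ are independent, and each is i.i.d. Their laws may depend on $N$. The weights are positive, and $L$ has the same law as $-L$. Put
$$\ell=\log N,\qquad \sigma^2=N\,\mathbb E\min(L^2,1).$$
We always assume the following.

**(H)** For a constant $\theta>0$ and some $w\in(0,1]$, the density $\rho$ of $\epsilon_i$ satisfies $\rho\le1/\theta$ everywhere and $\rho\ge\theta$ on $[-2w,2w]$. Moreover $\sigma^2\le w/\ell^2$.

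We study energies in $I=[-w,w]$. Unless stated otherwise, $w$ may depend on $N$. Constants $c,C>0$ depend only on $\theta$, and $N$ is large. "Whp" means with probability $1-o(1)$.

The law of $L$ enters through
$$P_\lambda=\mathbb P(\lambda/2<|L|\le\lambda),\qquad R(\lambda)=N\lambda P_\lambda,$$
$$\Gamma(r)=\sup\{\lambda R(\lambda):0<\lambda\le1,\ R(\lambda)\ge r\},\qquad \Gamma_-=\Gamma(\ell^2),\quad\Gamma_+=\Gamma(\ell^{-3}),\tag{2}$$
with $\sup\emptyset=0$. Note that $\Gamma_-\le\Gamma_+\le4\sigma^2$.

Here $R(\lambda)$ estimates the number of resonances that bonds of size $\lambda$ create at a site, and $\lambda R(\lambda)$ is their golden-rule rate. The width is thus the largest rate among the scales that supply a resonance. For Lévy tails of index $1<\mu<2$ the constraint is saturated, and $R(\Gamma)\approx1$ is the extreme-value condition of [4].

The fractal dimensions of a unit vector $\psi$ are
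$$D_q=\frac{\log\sum_i|\psi(i)|^{2q}}{(1-q)\log N},$$
extended to $q=1,\infty$ by continuity. They are nonincreasing in $q$.

For fixed $w$, we say that *typical eigenvectors* satisfy a statement if the expected number of eigenvalues in $I$ whose eigenvector violates it is $o(N)$. Any $o(1)$ in the statement is read as an arbitrary fixed tolerance. In all cases below, $I$ contains at least $cwN$ eigenvalues on average (see Sec. V C).

## III. Phase diagram and spectrum of fractal dimensions

### A. Correlated hopping

We make three assumptions.

- **(A1)** $\Gamma_\pm=N^{-y+o(1)}$ for some $y\in(0,1)$, and $N\,\mathbb E[|L|;|L|>1]\le1$.
- **(A2)** $\mathbb Eb_i\to1$, and $b_i\le B$ for a deterministic $B=B_N$ with $B\sigma^2\le\ell^{-3}$.
- **(A3)** Define $\beta_i$ by $b_iN^{-y}=N^{-\beta_i}$. Then $\beta_i$ lies within $o(1)$ of a compact interval $[\beta_-,\beta_+]$, possibly a point. It obeys a large-deviation principle with speed $\ell$. The rate $U$ is continuous and convex on this interval and has a single zero $\beta_0$.

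So a fraction $N^{-U(\beta)}$ of the sites has $\beta_i\approx\beta$. Assumption (A2) forces $\beta_-\ge0$.

The result can be guessed as follows. Site $i$ should have width $\Gamma_i=N^{-\beta_i}$, and intensity $N^{-1}\Gamma_i/(\Delta_i^2+\Gamma_i^2)$ at detuning $\Delta_i$. This exceeds $N^{-\alpha}$ when $\beta_i\ge1-\alpha$ and $|\Delta_i|\le N^{-(1+\beta_i-\alpha)/2}$. Counting such sites leads to
$$f(\alpha)=\max\Big\{1-U(\beta)-\tfrac12(1+\beta-\alpha)_+\ :\ \beta\in[\beta_-,\beta_+],\ \beta\ge1-\alpha\Big\},\tag{3}$$
with $\max\emptyset=-\infty$.

**Theorem 1.** *Assume (H) with $w$ fixed, and (A1)–(A3).*

*(i) If $\beta_0<1$, then for each $\alpha\ne1-\beta_+$ typical eigenvectors satisfy*
$$\#\{i:|\psi(i)|^2\ge N^{-\alpha}\}=\begin{cases}N^{f(\alpha)+o(1)}&\text{if }f(\alpha)>0,\\0&\text{if }f(\alpha)<0.\end{cases}$$
*For each $q>0$ they satisfy*
$$\sum_i|\psi(i)|^{2q}=N^{-\tau_q+o(1)},\qquad\tau_q=\min\{q\alpha-f(\alpha):f(\alpha)\ge0\}.$$
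*Moreover $D_1\to1-\beta_0$ and $D_\infty\to\min\{\alpha:f(\alpha)\ge0\}$. The second limit is strictly smaller than the first if and only if $\beta_+>\beta_0$.*

*(ii) If $\beta_0>1$, typical eigenvectors are localized on one site: $\max_i|\psi(i)|^2=1-o(1)$.*

Since $U$ decreases to the left of $\beta_0$, for $\alpha\le1+\beta_0$ we can rewrite (3) as
$$f(\alpha)=\frac{1+\alpha}2-\min_{\beta\ge|1-\alpha|}\Big[U(\beta)+\frac\beta2\Big].\tag{4}$$
Hence $f(2-\alpha)=f(\alpha)+1-\alpha$ for $|\alpha-1|\le\beta_0$. This is the symmetry predicted for Anderson transitions in [16]. Conversely, concave spectra with this symmetry can be prescribed.

**Corollary 2.** *Let $0<\alpha_-<1$, and let $F$ be continuous and concave on $[\alpha_-,2-\alpha_-]$ with $F(2-\alpha)=F(\alpha)+1-\alpha$. Suppose $F$ has a unique maximum $F(\alpha_0)=1$, with $\alpha_0>1$. Then some ensemble (1) with Gaussian $L$ satisfies the hypotheses of Theorem 1(i) and has $f=F$ on $[\alpha_-,\alpha_0]$.*

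### B. Independent hopping

The next theorem requires nothing of the symmetric law of $L$ beyond (H).

**Theorem 3.** *Assume (H) and $b_i\equiv1$.*

*(a) With probability at least $1-e^{-c\ell^3}$, every eigenvector with eigenvalue in $I$ satisfies $\|\psi\|_\infty^2\le C\ell^3/(N\Gamma_-)$.*

*(b) For every interval $J$ with $|J|\ge1/N$,*
$$\mathbb E\sum_{E_k\in J}\|\psi_k\|_1\le C\ell^5N|J|\sqrt{1+N\Gamma_+}.$$

*Consequently, if $w$ is fixed and $1+N\Gamma_\pm=N^{D+o(1)}$, typical eigenvectors have $D_q=D+o(1)$ for all $q\in[1/2,\infty]$.*

The two widths can have different exponents only at exceptional couplings.

**Corollary 4.** *Assume (H) with $w$ fixed, $b_i\equiv1$, and $\sigma^2\le N^{-\varepsilon}$ for some $\varepsilon>0$. Consider the ensembles with hopping $N^{-t}L_{ij}$, $t>0$. Every sequence of sizes has a subsequence along which, for all but countably many $t$, typical eigenvectors have one limiting dimension for all $q\ge1/2$.*

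### C. The Lévy and log-normal ensembles

Fix $\rho$ and $w$ as in (H). The Lévy ensemble has $\mathbb P(|L|>t)=\min(1,N^{-\gamma}t^{-\mu})$. In the log-normal ensemble, $\log|L|$ is Gaussian with mean $-\gamma\ell/2$ and variance $p\gamma\ell/2$.

Theorem 3 applies for $\gamma>\gamma_{\rm ergo}$. It gives $D=0$ for $\gamma>\gamma_{\rm AL}$, and the following values for $\gamma_{\rm ergo}<\gamma<\gamma_{\rm AL}$ (App. B).

| | Lévy | Log-normal |
|---|---|---|
| $\gamma_{\rm ergo}$ | $\max(1,\mu/2)$ | $\frac1{1-p}$ if $p\le\frac12$, otherwise $4p$ |
| $\gamma_{\rm AL}$ | $\max(1,\mu)$ | $\frac4{2-p}$ if $p\le1$, otherwise $4p$ |
| $D$, golden rule | $2-\frac{2\gamma}\mu$ if $\mu\ge2$ | $2-\gamma(1-p)$ if $\gamma\le2$ |
| $D$, extreme values | $\frac{\mu-\gamma}{\mu-1}$ if $\mu\le2$ | $1-\frac{\gamma(1-p)-\sqrt{p\gamma(4-(2-p)\gamma)}}2$ if $\gamma\ge2$ |

These are the values of $D_1$ predicted in [4]. They include the jump $p/(2-p)$ at the log-normal localization transition, on which [3] and [4] disagreed. The smaller value of $D_\infty$ proposed in [4] for $\mu<2$ is ruled out, in agreement with [6]. Weak correlations restore multifractality.

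**Corollary 5.** *Take either ensemble with $\gamma_{\rm ergo}<\gamma<\gamma_{\rm AL}$. Let $\log b_i$ be Gaussian with mean $-\nu\ell/2$ and variance $\nu\ell$, where*
$$0<\nu<2,\qquad\sqrt{2\nu}-\nu/2<\gamma/\gamma_{\rm ergo}-1.$$
*If $\nu>2D$, typical eigenvectors are localized on one site. If $\nu<2D$, they satisfy*
$$D_q\to\begin{cases}D-\nu q/2,&\frac12\le q\le\sqrt{2D/\nu},\\[2pt]\frac q{q-1}\big(\sqrt D-\sqrt{\nu/2}\big)^2,&q\ge\sqrt{2D/\nu}.\end{cases}\tag{5}$$

The multifractal region is therefore an open set of parameters.

For log-normal $L$, each off-diagonal entry of (1) is again log-normal, with $\gamma'=\gamma+\nu$ and $p'\gamma'=p\gamma+\nu$. So every point of the fractal phase of the log-normal ensemble has a multifractal counterpart with exactly the same single-entry law.

## IV. Cavity equations and local resolvent statistics

In this section $b_i\equiv1$. We also consider matrices of size $n\le N$ with the same entry laws. Write $G=(H-z)^{-1}$ with $z=E+i\eta$. A superscript $(j)$ removes site $j$, and $h_j=(L_{jk})_{k\ne j}$. The exact cavity equation is
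$$G_{jj}=\frac1{\epsilon_j-z-\Sigma_j},\qquad\Sigma_j=\langle h_j,G^{(j)}h_j\rangle.\tag{6}$$
At a fixed real energy, all these inverses exist almost surely.

We record three elementary facts. First, with the convention $G^{(j)}_{jj}=0$, the Ward identity gives
$$\sum_k|G_{kk}-G^{(j)}_{kk}|=\sum_k\frac{|G_{kj}|^2}{|G_{jj}|}\le\frac1\eta.\tag{7}$$

Second, the average of $\operatorname{Im}G_{jj}$ over $\epsilon_j$ is at most $\pi/\theta$. The mean density of eigenvalues is therefore at most $N/\theta$ [17]. Set $s=1-1/\ell$, so that $N^{1-s}=e$. At real $E$,
$$\mathbb E(\operatorname{tr}|G|)^s\le\mathbb E\sum_k|E_k-E|^{-s}\le CN\ell.\tag{8}$$

Third, $|\Sigma_j|\le\langle h_j,|G^{(j)}|h_j\rangle$, and $h_j$ has an entry larger than $1$ in modulus with probability at most $\sigma^2$. Markov's inequality for the truncated row gives
$$\mathbb P\big(|\Sigma_j|>w/2\mid H^{(j)}\big)\le\sigma^2+\min\Big(1,\frac{2\operatorname{tr}|G^{(j)}|}{N\ell^2}\Big).\tag{9}$$

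### A. The density of states

**Lemma 6.** *Let $Z=\eta\operatorname{tr}\operatorname{Im}G$. Then $\mathbb Ee^Z\le e^{CN\eta}$ for all $n\le N$ and $\eta>0$. If $n\ge N/2$, $E\in I$ and $\ell^3/N\le\eta\le w$, then*
$$\mathbb P(\operatorname{tr}\operatorname{Im}G\le cN)\le Ce^{-c\ell^3}.$$

*Proof.* We use Lemma A1 with $Z_j=\eta\operatorname{Im}G_{jj}$, conditioning on $H^{(j)}$. By (7), $|Z-Z^{(j)}|\le1$. Part (a) of that lemma gives the first claim.

Let $k_0$ be the least integer with $2^{k_0}\eta\ge1$. Comparing eigenvalue by eigenvalue,
$$\operatorname{tr}|G^{(j)}(z)|\le N+4\sum_{k=0}^{k_0}\operatorname{tr}\operatorname{Im}G^{(j)}(E+i2^k\eta).$$
By the first claim, this is at most $CN\ell$ outside an event of probability $C\ell e^{-\ell^3}$. Off that event, (9) shows that $|\Sigma_j|\le w/2$ with conditional probability at least $1/2$.

When $|\Sigma_j|\le w/2$, the function $\epsilon_j\mapsto\operatorname{Im}G_{jj}$ is a Lorentzian of mass $\pi$. Its width is at most $3w/2$ and its centre lies in $[-3w/2,3w/2]$. By (H) its average is at least $2\theta\arctan(1/3)$. Lemma A1(b), with $m=cN\eta$, completes the proof. ∎

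### B. A lower bound on the widths

**Proposition 7.** *For $3N/4\le n\le N$, $E\in I$ and $\eta=\ell^3/N$,*
$$\mathbb P\big(\max_j\operatorname{Im}G_{jj}>C/\Gamma_-\big)\le e^{-c\ell^3}.$$

*Proof.* We lower $\eta$ step by step, as is usual for local laws [18]. Assume $\Gamma_->0$. Choose $\lambda\le1$ with $R=R(\lambda)\ge\ell^2$ and $\lambda R\ge\Gamma_-/2$. Let $\Gamma_*=c_0\lambda R$ for a small constant $c_0$. Then $\Gamma_*\le w$.

Put $\eta_k=2^k\eta$. For size $n$, let $Q_k(n)$ be the probability that $\max_j\operatorname{Im}G_{jj}(E+i\eta_k)>1/\Gamma_*$. It vanishes once $\eta_k\ge\Gamma_*$, which happens for some $k\le2\ell$.

Suppose $\eta_k<\Gamma_*$ and set $A=\operatorname{Im}G^{(j)}(E+i\eta_k)$. Halving $\eta$ at most doubles each $\operatorname{Im}G^{(j)}_{ii}$. Together with Lemma 6, this shows that outside probability $Q_{k+1}(n-1)+Ce^{-c\ell^3}$,
$$\max_iA_{ii}\le2/\Gamma_*,\qquad\operatorname{tr}A\ge cN,\qquad\|A\|\le1/\eta_k.$$

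Apply Lemma A2 to the independent row $h_j$, with $a=\max(2/\Gamma_*,P_\lambda/\eta_k)$. We have
$$NP_\lambda/a=\min(c_0R^2/2,\ N\eta_k)\ge\ell^3.$$
For small $c_0$ it follows that $\operatorname{Im}\Sigma_j\ge c\lambda^2NP_\lambda\ge\Gamma_*$, except with probability $Ce^{-c\ell^3}$. Then $\operatorname{Im}G_{jj}\le1/\Gamma_*$ by (6). A union bound gives
$$Q_k(n)\le N\big(Q_{k+1}(n-1)+Ce^{-c\ell^3}\big).$$
At most $2\ell$ iterations cost a factor $e^{O(\ell^2)}$, which proves the claim. ∎

### C. Upper bounds at real energy

Let $K=1+N\Gamma_+$. We adapt the fractional-moment method of [19].

**Proposition 8.** *For $n\le N$ and real $E$,*
$$\mathbb E\|Ge_1\|_2^s\le C\ell^{5/2}K^{1/2},\qquad\mathbb E\|Ge_1\|_1^s\le C\ell^4K.$$

*Proof. Step 1: single entries.* Conditionally on everything except $\epsilon_1$ and $\epsilon_j$, we claim that
$$\mathbb P(|G_{j1}|>t)\le C/t,\qquad\text{so that}\qquad\mathbb E|G_{j1}|^s\le C\ell.\tag{10}$$
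For $j=1$ this follows from (6). Otherwise the Schur complement gives $|G_{j1}|=|\xi|/|u_1u_j-\xi^2|$, where $\xi$ is fixed and $u_1,u_j$ are translates of $\epsilon_1,\epsilon_j$.

Suppose $|G_{j1}|>t$. If $|u_j|\ge|\xi|/2$, then $|u_1-\xi^2/u_j|<2/t$. The case $|u_1|\ge|\xi|/2$ is symmetric. If neither holds, then $|u_1|<1/t$. Each of these events has probability at most $C/t$.

*Step 2: splitting a row.* Let $h$ have i.i.d. entries distributed as $L$ conditioned on $|L|\le1$. Consider the shells $(\lambda/2,\lambda]$ with $\lambda=2^{-k}\in(N^{-2},1]$. There are at most $3\ell$ of them. Write $h=h'+h''$, where $h'$ keeps the entries in shells with $R(\lambda)<\ell^{-3}$. Since $\lambda^s\le e^2\lambda$, definition (2) gives
$$N\,\mathbb E|h'_k|^s\le C\ell^{-2},\qquad\mathbb E(h''_k)^2\le C\ell K/N^2.\tag{11}$$

The entries of $h''$ are symmetric and independent. If $G$ is independent of $h$, Jensen's inequality and (8) give
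$$\mathbb E\|Gh''\|_2^s\le C\ell^{3/2}K^{1/2},\qquad\mathbb E\|Gh''\|_1^s\le C(\ell K)^{1/2}\,\mathbb E\|Ge_1\|_2^s.\tag{12}$$
By subadditivity of $x^s$, for $r=1,2$ we also have
$$\mathbb E\|Gh'\|_r^s\le N\,\mathbb E|h'_k|^s\ \mathbb E\|Ge_1\|_r^s.\tag{13}$$

*Step 3: recursion.* Let $\mathcal C$ be the cluster of site $1$ in the graph of bonds with $|L_{ij}|>1$. Counting paths gives $\mathbb E|\mathcal C|\le\sum_k\sigma^{2k}\le2$.

Given $\mathcal C$, the matrix $H^{(\mathcal C)}$ is a smaller sample of the ensemble. The restrictions $\hat h_j$ of the rows $j\in\mathcal C$ to the complement are independent of it, and have the law used in Step 2. Moreover
$$Ge_1=\sum_{j\in\mathcal C}G_{j1}\big(e_j-G^{(\mathcal C)}\hat h_j\big).$$
The vectors in parentheses do not depend on the on-site energies in $\mathcal C$, so (10) applies to each term.

Let $X_r(n)$ be the maximum of $\mathbb E\|Ge_1\|_r^s$ over sizes at most $n$, with $X_r(0)=0$. From (10)–(13),
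$$X_2(n)\le C\ell\big[\ell^{3/2}K^{1/2}+\ell^{-2}X_2(n-1)\big],$$
$$X_1(n)\le C\ell\big[1+(\ell K)^{1/2}X_2(n-1)+\ell^{-2}X_1(n-1)\big].$$
Since $C/\ell\le1/2$, induction on $n$ proves both bounds. ∎

### D. Proof of Theorem 3

If $|E_k-E|\le\eta$, then $|\psi_k(j)|^2\le2\eta\operatorname{Im}G_{jj}(E+i\eta)$. Proposition 7, applied on a grid of at most $N$ energies, gives (a).

For (b), use $\psi_k=(E_k-E)G(E)\psi_k$. If $|E_k-E|\le1/N$, this gives $\|\psi_k\|_1\le N^{-1}\sum_j\|G(E)e_j\|_2$. Also $\|\psi_k\|_1\le2\|\psi_k\|_1^s$, because $\|\psi_k\|_1\le\sqrt N$. By Proposition 8, the largest $\|\psi_k\|_1$ in this window has mean at most $C\ell^{5/2}K^{1/2}$.

By Lemma 6, the window contains at most $2\ell^2$ eigenvalues, outside probability $Ce^{-\ell^2}$. On the exceptional event the sum of the norms is at most $N^{3/2}$. Covering $J$ by such windows proves (b).

Finally, (a) bounds $D_\infty$ from below, and (b) with Markov's inequality bounds $D_{1/2}$ from above. ∎

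## V. The fractal dimensions

### A. From eigenvectors to cavity vectors

For real $E$, define the *cavity vector* rooted at site $1$ by
$$v=v(E)=e_1-G^{(1)}(E)h_1.$$
This definition, and that of $\Sigma_1$, apply to any matrix (1), with $h_1$ its off-diagonal first row. The vector does not depend on $\epsilon_1$, and
$$(H-E)v=(\epsilon_1-E-\Sigma_1)e_1.\tag{14}$$

The next identity is a form of rank-one spectral averaging [20]. A Kac–Rice formula plays a similar role in [10].

**Lemma 9.** *For the ensemble (1), let $\mathcal P$ be a measurable set of unit vectors, invariant under $\psi\to-\psi$ and under permutations of the sites. Then*
$$\mathbb E\,\#\{k:E_k\in I,\ \psi_k\in\mathcal P\}=N\int_I\mathbb E\big[\rho(E+\Sigma_1(E));\ v/\|v\|_2\in\mathcal P\big]\,dE.$$

*Proof.* The spectrum is almost surely simple. By exchangeability, the left side equals $N\,\mathbb E\sum_k\psi_k(1)^2\,\mathbf 1(E_k\in I,\psi_k\in\mathcal P)$.

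Fix everything except $\epsilon_1$. A given energy can be an eigenvalue with $\psi(1)\neq0$ for at most one value of $\epsilon_1$. We may therefore ignore the eigenvalues of $H^{(1)}$. The remaining eigenvalues with $\psi(1)\ne0$ solve $\epsilon_1=E+\Sigma_1(E)$ and have $\psi=\pm v/\|v\|_2$. Since
$$\frac{d}{dE}(E+\Sigma_1)=\|v\|_2^2=\psi(1)^{-2},$$
changing variables from $\epsilon_1$ to $E$ proves the identity. ∎

### B. The cavity vector for independent entries

Let $b_i\equiv1$ and $j\ne1$. Let $v^{(j)}$ be the cavity vector of $H^{(j)}$, still rooted at $1$. Put $T_j=\langle h_j,v^{(j)}\rangle$, and let $S_j(z)$ be the self-energy of site $j$ in $H^{(1)}$. Solving (14) at the sites other than $1$ gives
$$v_j=-\frac{T_j}{\epsilon_j-E-S_j(E)}.\tag{15}$$
Neither $T_j$ nor $S_j$ depends on $\epsilon_j$.

**Proposition 10.** *Assume (H), (A1), $b_i\equiv1$ and $E\in I$.*

*(a) For size $N$ or $N-1$, whp*
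$$|\Sigma_1(E)|\le\frac w2,\qquad\|v\|_2^2\le\ell^6K,\qquad\|v\|_\infty^2\le\frac{C\ell^3}{N\Gamma_-}\|v\|_2^2.$$

*(b) For each $j\ne1$, $\mathbb E|T_j|^s\le C\ell^4K/N$, and whp $|T_j|\ge\Gamma_-/\ell^2$.*

*(c) If $\ell^{10}K/N\le\delta\le w/2$, then whp at least $cN\delta$ sites $j\ne1$ satisfy*
$$|\epsilon_j-E|\le w,\qquad|v_j|\ge\frac{\Gamma_-}{2\ell^2\delta}.$$

*Proof.* Put $\eta=\ell^3/N$ and $z=E+i\eta$. By (A1) and (H), $\eta\le\Gamma_-\le w/2$.

*(a)* The first bound follows from (8), (9) and $\min(1,x)\le x^s$.

For the second, split an unconditioned row as in Step 2 above, placing the entries larger than $1$ in $h'$. By (A1), $N\mathbb E|h'_k|^s\le2$. Then (12), (13) and Proposition 8 give
$$\mathbb E\|v\|_2^s\le C\ell^{5/2}K^{1/2},\qquad\mathbb E\|v\|_1^s\le C\ell^4K.\tag{16}$$
Markov's inequality proves the second bound.

Let $\mathcal E$ be the event that the first bound holds and the third fails. It does not depend on $\epsilon_1$. Given $\mathcal E$, we have $|\epsilon_1-E-\Sigma_1|\le\eta$ with probability at least $\theta\eta$. In that case (14) gives $\|(H-z)v\|_2^2\le2\eta^2\|v\|_2^2$. Writing $v=G(z)(H-z)v$ and using the Ward identity,
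$$v_j^2\le2\eta\operatorname{Im}G_{jj}(z)\,\|v\|_2^2\quad\text{for all }j.$$
If $C$ is large enough, the exceptional event of Proposition 7 then occurs. Hence $\mathbb P(\mathcal E)\le e^{-c\ell^3}/(\theta\eta)\to0$.

*(b)* Split $h_j$ in the same way. Since $\sum_k|u_k|^s\le e\|u\|_1^s$ for any $u\in\mathbb R^N$,
$$\mathbb E|T_j|^s\le\frac{C(\ell K)^{1/2}}N\,\mathbb E\|v^{(j)}\|_2^s+\frac{2e}N\,\mathbb E\|v^{(j)}\|_1^s.$$
Now (16) gives the moment bound.

For the lower bound, condition on $u=v^{(j)}$ satisfying (a), and take $\lambda$ and $R$ as in Proposition 7. Set $t=\ell^{-1/4}\lambda\sqrt{P_\lambda}\,\|u\|_2$. We have
$$P_\lambda\|u\|_2^2/\|u\|_\infty^2\ge cR^2/\ell^3\ge c\ell,$$
so $t\ge\lambda\|u\|_\infty$.

Esseen's inequality [21] states that $\mathbb P(|T|\le t)\le Ct\int_{-1/t}^{1/t}|\mathbb Ee^{ixT}|\,dx$ for every real random variable $T$. By (A.1), the integrand for $T_j$ is at most $\exp(-P_\lambda\lambda^2x^2\|u\|_2^2/12)$. Hence $\mathbb P(|T_j|\le t)\le C\ell^{-1/4}$. Finally $u_1=1$, so $\|u\|_2^2\ge cN\Gamma_-/\ell^3$ and $t\ge\Gamma_-/\ell^2$.

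*(c)* Let $\phi(x)=\min(1,(x-1)_+)$, and define
$$Y_j=\mathbf 1(|\epsilon_j-E|\le w)\,\phi\big(\delta|G^{(1)}_{jj}(z)|\big),\qquad Y=\sum_{j\ne1}Y_j.$$
By (7), removing site $j$ changes $Y$ by at most $1+\delta/\eta\le2\delta/\eta$.

Let $\mathcal G_j$ be the event
$$|S_j(E)|\le w/2,\qquad\eta+|S_j(z)-S_j(E)|\le\delta/4.$$
It does not depend on $\epsilon_j$. By the resolvent identity, $\eta+|S_j(z)-S_j(E)|\le\eta\|v'\|_2^2$, where $v'$ is the cavity vector of $H^{(1)}$ rooted at $j$. So $\mathcal G_j$ holds whp by (a). In particular, whp its conditional probability given $H^{(1j)}$ is at least $1/2$.

On $\mathcal G_j$, equation (6) gives
$$|\epsilon_j-E-S_j(E)|\le\delta/4\ \Rightarrow\ Y_j=1,\qquad Y_j>0\ \Rightarrow\ |\epsilon_j-E-S_j(E)|\le2\delta.$$
The first implication shows that $\mathbb E[Y_j\mid H^{(1j)}]\ge c\delta$ whp. Apply Lemma A1(b) to $Z=\eta Y/(2\delta)$, with $m=c\ell^3$. It gives $Y\ge cN\delta$ whp.

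Call $j$ bad if $\mathcal G_j$ fails or $|T_j|<\Gamma_-/\ell^2$. This event has probability $o(1)$ and does not depend on $\epsilon_j$. Given everything except $\epsilon_j$, the event $Y_j>0$ has probability at most $2\delta/\theta$. So the expected number of bad sites with $Y_j>0$ is $o(N\delta)$. By (15) and the second implication, every other site with $Y_j>0$ has the required properties. ∎

### C. Proof of Theorem 1

Since $\rho$ is bounded, Lemma 9 reduces the theorem to statements holding whp for the normalized cavity vector of $H$ at each fixed $E\in I$.

*Step 1: removing the weights.* Let $M=\operatorname{diag}(\sqrt{b_j})$. Then
$$H-E=M\tilde HM,\qquad\tilde H_{ij}=L_{ij}\ \ (i\ne j),\qquad\tilde H_{jj}=\tilde\epsilon_j=\frac{\epsilon_j-E}{b_j}.$$
The $\tilde\epsilon_j$ are i.i.d., with density $\tilde\rho(t)=\mathbb E[b\,\rho(E+bt)]$. By (A2), $\tilde H$ satisfies (H) with $\theta/2$ in place of $\theta$ and $\tilde w=w/(2B)$ in place of $w$.

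From now on $v$, $T_j$ and $S_j$ refer to $\tilde H$ at energy $0$, so Proposition 10 applies. The cavity vector of $H$ is proportional to $M^{-1}v$. Its squared entries are therefore proportional to
$$W_j=v_j^2\,N^{\beta_j-1}.$$

Let $n(\alpha)=\#\{j\ne1:W_j\ge N^{-\alpha}\}$. We claim that for fixed $\alpha\in\mathbb R$ and $\varepsilon>0$, whp
$$n(\alpha-\varepsilon)\le N^{f(\alpha)+\varepsilon},\qquad\text{and}\qquad n(\alpha+\varepsilon)\ge N^{f(\alpha)-\varepsilon}\ \text{ if }f(\alpha)>0.\tag{17}$$

*Step 2: the upper bound.* By Proposition 10(a) and (A1), whp $\|v\|_\infty^2\le N^{\varepsilon/2}$. A site counted in $n(\alpha-\varepsilon)$ then has
$$\beta_j\ge1-\alpha,\qquad|v_j|\ge t_j:=N^{(1-\alpha-\beta_j)/2}.$$

Given $b_j$, the density of $\tilde\epsilon_j$ is at most $b_j/\theta$. The pair $(T_j,S_j)$ is independent of $(\epsilon_j,b_j)$. By (15) and Proposition 10(b),
$$\mathbb P(|v_j|\ge t_j\mid b_j)\le\min\big(1,\ C(b_j/t_j)^s\,\mathbb E|T_j|^s\big)\le N^{-\frac12(1+\beta_j-\alpha)_++o(1)}.$$
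Average over $\beta_j\ge1-\alpha$ using (A3). The expected number of such sites is at most $N^{f(\alpha)+o(1)}$, and Markov's inequality gives the upper bound.

*Step 3: the lower bound.* Let $\beta$ attain the maximum in (3). For small $\kappa>0$, set
$$\delta=N^{-y+(\alpha+\beta-1)/2+\kappa}.$$
Since $\beta\ge1-\alpha$, we have $\delta\ge\ell^{10}K/N$. A site with
$$|\beta_j-\beta|\le\kappa,\qquad|v_j|\ge\frac{\Gamma_-}{2\ell^2\delta}\tag{18}$$
has $W_j\ge N^{-\alpha-3\kappa-o(1)}$. It suffices to find $N^{f(\alpha)-o_\kappa(1)}$ such sites. Here $o_\kappa(1)$ vanishes as $N\to\infty$ and then $\kappa\to0$.

Suppose first that $\delta\le\tilde w/2$. Proposition 10(c) supplies $cN\delta$ sites with $|\tilde\epsilon_j|\le\tilde w$ that meet the second condition in (18). This set is a function of $\tilde H$.

Given $\tilde H$, the weights remain independent. At a site with $|\tilde\epsilon_j|\le\tilde w$, the conditional law of $b_j$ is
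$$\frac{b\,\rho(E+b\tilde\epsilon_j)}{\tilde\rho(\tilde\epsilon_j)}\,\mathbb P(db)\ \ge\ c\,b\,\mathbb P(db).$$
Each of these sites thus meets the first condition in (18) independently, with probability at least $N^{y-\beta-U(\beta)-o_\kappa(1)}$. The conditional mean number of successes is at least
$$N^{1-U(\beta)-\frac12(1+\beta-\alpha)-o_\kappa(1)}\ge N^{f(\alpha)-o_\kappa(1)}.$$
This diverges for small $\kappa$. By Chebyshev's inequality, whp at least half of the mean is attained.

Now suppose that $\delta>\tilde w/2$. Select the sites $j\ne1$ with $|\beta_j-\beta|\le\kappa$ and $|\epsilon_j-E|\le\min(w,b_j\delta)$. Their number is binomial, with mean at least
$$N^{1-U(\beta)-o_\kappa(1)}\min(1,N^{y-\beta}\delta)\ge N^{f(\alpha)-o_\kappa(1)}.$$

Each selected site has $|\tilde\epsilon_j|\le\delta$. The bounds $|S_j|\le\tilde w/2<\delta$ and $|T_j|\ge\Gamma_-/\ell^2$ hold whp, independently of whether $j$ is selected. By Markov's inequality, whp they hold at half or more of the selected sites. By (15), those sites satisfy (18). This proves (17).

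*Step 4: normalization.* On $[1-\beta_+,\infty)$ the function $f$ is continuous, concave and nondecreasing, and it equals $1$ for $\alpha\ge1+\beta_0$. So $\{f\ge0\}$ is the closure of $\{f>0\}$.

Apply (17) on a fine finite grid of values of $\alpha$. Sites with $W_j<N^{-A}$ contribute at most $N^{1-qA}$ to the $q$-th moment, which is negligible for large $A$. We obtain, whp,
$$\sum_{j\ne1}W_j^q=N^{-\tau_q+o(1)}\qquad(q>0).$$

Dropping the positive part in (3) gives
$$f(\alpha)-\alpha\le-\min_{\beta\ge1-\alpha}\big[U(\beta)+\tfrac12(\alpha+\beta-1)\big]\le0.$$
Moreover $f(\alpha)=\alpha$ exactly when $\alpha=1-\beta_0$. In particular $\tau_1\ge0$. The root has $W_1=N^{\beta_0-1+o(1)}$ whp.

If $\beta_0>1$, the root dominates $\sum_jW_j$. This proves (ii).

If $\beta_0<1$, then $f(1-\beta_0)>0$ and $\tau_1=0$. The root is one of polynomially many sites of its size, and it changes no exponent. Normalization multiplies all the $W_j$ by $N^{o(1)}$. So (17) gives the stated counts, the moments and $D_\infty$.

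Since $f(\alpha)<\alpha$ for $\alpha\ne1-\beta_0$, the norm concentrates on sites of intensity $N^{-(1-\beta_0)+o(1)}$. This gives $D_1$. Finally, $f$ stays positive just to the left of $1-\beta_0$ exactly when $\beta_+>\beta_0$. This proves (i). ∎

The self-energy of the root in $H$ is $b_1$ times that in $\tilde H$, so whp it is at most $w/4$ in modulus. For $b_i\equiv1$, the bound $w/2$ follows from (8) and (9) alone. In both cases Lemma 9 shows that $I$ contains at least $cwN$ eigenvalues on average, as stated in Sec. II.

## VI. Conclusions

In the weak-hopping regime, broad tails and correlations act differently. With independent entries and a well-defined width exponent, the whole hopping law enters the dimensions $D_q$, $q\ge1/2$, through the single width (2). Site weights broaden this width into a distribution. Under (A1)–(A3), formula (3) converts that distribution into the singularity spectrum of individual eigenvectors.

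We have not treated the ergodic side, the critical points or the level statistics. The proof of Theorem 1 relies on the product form of the correlations. More general correlations, and amplitudes that depend on the energy separation, remain open.

## Appendix A: Two probabilistic lemmas

The first lemma uses a differential inequality of the kind familiar from concentration by size-biased couplings [22].

**Lemma A1.** *Let $Z=\sum_{j=1}^nZ_j$, with $Z_j\ge0$ bounded. Suppose that $Z^{(j)}\ge0$ is measurable with respect to a $\sigma$-field $\mathcal F_j$, and that $|Z-Z^{(j)}|\le1$.*

*(a) If $\mathbb E[Z_j|\mathcal F_j]\le m/n$ for all $j$, then $\mathbb Ee^Z\le e^{4m}$.*

*(b) If $\mathbb P(\mathbb E[Z_j|\mathcal F_j]<m/n)\le\varepsilon\le1$ for all $j$, then $\mathbb P(Z\le m/16)\le e^{-m/16}+4\sqrt\varepsilon$.*

*Proof.* In $\mathbb E[Z_je^{tZ}]$, replace $Z$ by $Z^{(j)}$, condition on $\mathcal F_j$, and replace it back. In case (a) this gives
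$$\frac d{dt}\mathbb Ee^{tZ}\le me^{2t}\,\mathbb Ee^{tZ}\qquad(t\ge0).$$
Integration over $[0,1]$ proves (a).

In case (b), the same steps for $\Phi(t)=\mathbb Ee^{-tZ}$ give $-\Phi'\ge e^{-2}m(\Phi-e\varepsilon)$ on $[0,1]$. Hence $\Phi(t)\le e^{-mt/8}+e\varepsilon$, and
$$\mathbb P(Z\le m/16)\le e^{-mt/16}+e\varepsilon\,e^{mt/16}.$$
Choose $t$ so that $e^{mt/16}=\min(e^{m/16},\varepsilon^{-1/2})$. ∎

Let $\varphi$ be the characteristic function of $L$. For $|x|\le1$ we have $\cos x>0$ and $1-\cos x\ge x^2/3$. Isolating the shell $\lambda/2<|L|\le\lambda$ therefore gives
$$|\varphi(x)|\le\exp(-P_\lambda\lambda^2x^2/12)\qquad(|x|\le1/\lambda).\tag{A.1}$$
The Gaussian linearization in the next proof was used for stable vectors in [11].

**Lemma A2.** *Let $h$ have i.i.d. entries distributed as $L$. Let $A$ be real symmetric and positive semidefinite. If $a\ge\max_iA_{ii}$ and $a\ge P_\lambda\|A\|>0$, then, with absolute constants,*
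$$\mathbb P\big(\langle h,Ah\rangle\le c\lambda^2P_\lambda\operatorname{tr}A\big)\le C\exp(-cP_\lambda\operatorname{tr}A/a).$$

*Proof.* Put $m=P_\lambda\operatorname{tr}A/a$. We may assume that $m$ is large. Let $\xi$ be a centred Gaussian vector with covariance $A/a$. Define
$$\chi(x)=\min\big(|x|,(1-|x|)_+\big),\qquad\Psi=\Big(P_\lambda\sum_i\chi(\xi_i)^2\Big)^{1/2}.$$
By (A.1),
$$\mathbb E\exp\Big(-\frac{\langle h,Ah\rangle}{2a\lambda^2}\Big)=\mathbb E\prod_i\varphi(\xi_i/\lambda)\le\mathbb Ee^{-\Psi^2/12}.$$

Each $\xi_i$ has variance at most $1$, so $\mathbb E\Psi^2\ge cm$. As a function of the underlying standard Gaussian vector, $\Psi$ has Lipschitz constant at most $\sqrt{P_\lambda\|A\|/a}\le1$. Gaussian concentration gives
$$\operatorname{Var}\Psi\le1,\qquad\mathbb P\big(\Psi\le\tfrac12\mathbb E\Psi\big)\le e^{-(\mathbb E\Psi)^2/8}.$$
So the Laplace transform above is at most $2e^{-c'm}$. By Markov's inequality, $\langle h,Ah\rangle\le c'\lambda^2P_\lambda\operatorname{tr}A$ has probability at most $2e^{-c'm/2}$. ∎

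## Appendix B: Specific ensembles and proofs of the corollaries

**The table.** In both ensembles $P_\lambda=N^{-g(x)+o(1)}$ at $\lambda=N^{-x}$. For the Lévy law, $g(x)=\gamma-\mu x$ when $x<\gamma/\mu$, and $P_\lambda=0$ beyond. For the log-normal law, $g(x)=(x-\gamma/2)^2/(p\gamma)$.

Direct integration gives $\sigma^2=N^{1-\gamma/\gamma_{\rm ergo}+o(1)}$. It also gives $N\mathbb E[|L|;|L|>1]\to0$ for $\gamma_{\rm ergo}<\gamma<\gamma_{\rm AL}$.

If $\gamma>\gamma_{\rm AL}$, then $\inf_{x\ge0}(x+g(x))>1$, so $\Gamma_+=0$ for large $N$. If $\gamma_{\rm ergo}<\gamma<\gamma_{\rm AL}$, the infimum is below $1$. By convexity of $g$, both widths then equal $N^{D-1+o(1)}$, with
$$D=\sup\{2-2x-g(x):x\ge0,\ x+g(x)\le1\}.$$

For the Lévy law, the optimum is $x=(\gamma-1)/(\mu-1)$ if $\mu\le2$, and $x\to\gamma/\mu$ if $\mu\ge2$. For the log-normal law, it is $x=\gamma/2-p\gamma$ if $\gamma\le2$, and the smaller root of $x+g(x)=1$ otherwise. Substitution gives the table, and (A1) holds with $y=1-D$.

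**Proof of Corollary 2.** Set $U(\beta)=1-F(1+\beta)$ on $[0,1-\alpha_-]$. It is convex, and its only zero is $\beta_0=\alpha_0-1\in(0,1)$.

The function $F(1+\beta)-\beta/2$ is even and concave, so $U(\beta)+\beta/2$ is nondecreasing. Formula (4) then gives $f=F$ on $[\alpha_-,\alpha_0]$. It also follows that
$$y:=\min_\beta[U(\beta)+\beta]=1-F(1).$$
This number lies in $(0,1)$, because $1>F(1)\ge(3-\alpha_0)/2>0$.

Let $X_i$ be i.i.d. with density proportional to $N^{-U}$. Put $B=1/\mathbb EN^{-X_1}=N^{y+o(1)}$ and $b_i=BN^{-X_i}$. Take $L$ Gaussian with variance $1/(NB\ell^3)$, and take $\rho$ uniform on $[-1,1]$ with $w=1/2$. Then $\Gamma_\pm=N^{-y+o(1)}$ and $\beta_i=X_i+o(1)$, so all the hypotheses hold. ∎

**Proof of Corollary 4.** We show that $\Gamma_+(t')\le\Gamma_-(t)$ for fixed $t'>t$ and large $N$. Let $\lambda'\le1$ satisfy $R_{t'}(\lambda')\ge\ell^{-3}$, and put $\lambda=N^{t'-t}\lambda'$. The corresponding shell has probability at least $\ell^{-3}/N$.

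If $\lambda>1$, then $\sigma^2\ge\ell^{-3}/4$, which is excluded. So $\lambda\le1$. Also $R_t(\lambda)=N^{t'-t}R_{t'}(\lambda')\ge\ell^2$, which proves the inequality.

Choose a subsequence along which $\log(1+N\Gamma_+(t))/\ell$ converges for every rational $t>0$. The limit is nonincreasing, so its monotone extension has at most countably many jumps. At every other $t$, the inequality forces $1+N\Gamma_-$ and $1+N\Gamma_+$ to have the same exponent. Theorem 3 applies. ∎

**Proof of Corollary 5.** Here $\beta_i$ is Gaussian, with mean $\beta_0=1-D+\nu/2$ and variance $\nu/\ell$. Choose $r>\sqrt{2\nu}$ with $r-\nu/2<\gamma/\gamma_{\rm ergo}-1$. Condition every $\beta_i$ on $|\beta_i-\beta_0|\le r$. This changes the law of $H$ by $o(1)$ in total variation.

Since $r>\nu$, we still have $\mathbb Eb_i\to1$. So (A2) holds with $B=N^{r-\nu/2}$, and (A3) holds with $U(\beta)=(\beta-\beta_0)^2/(2\nu)$. The condition $\beta_0<1$ reads $\nu<2D$.

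In that case the minimum of $U(\beta)+\beta/2$ is at $\beta=1-D$. On the part of $\{f\ge0\}$ with $\alpha\le D$, formula (4) therefore gives
$$f(\alpha)=D-\frac{(\alpha-D-\nu/2)^2}{2\nu}.$$
This parabola has slope $1/2$ at $\alpha=D$. It vanishes at $\alpha=(\sqrt D-\sqrt{\nu/2})^2$, where its slope is $\sqrt{2D/\nu}$. The constrained Legendre transform in Theorem 1 gives (5). ∎
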